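# How Much Support Does a Special Regressor Need? Sharp Thresholds in a Two-Type Network Formation Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Special regressor methods for network formation require a covariate whose support covers that of all other terms in the link equation. This paper determines how far that requirement can be relaxed. The model has two observed types, a homophily coefficient in $[-T,T]$, fixed effects in $[0,R]$, and a special regressor uniform on $[0,L]$. Shocks are i.i.d., with an unknown density that varies by a bounded factor over the relevant range. Except at the two boundary values of $L$, the coefficient can be estimated at the parametric rate over every such class if and only if either $L>2R+T$, or $L>R+T$ and the average degree grows faster than $\log n$. The main step is a minimax lower bound. If $L<2R+T$ and the average degree lies between $n^{-1/2}$ and $O(\log n)$, every estimator loses a factor $n^{1/4-\epsilon}$ over a class whose density bounds depend on $\epsilon$. The construction uses the moment indeterminacy of the lognormal distribution.

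*Keywords:* Network formation, Special regressor, Support conditions, Minimax lower bound, Sparse networks.

## 1 Introduction

Agents of a given type may be linked to one another often because they prefer their own type, or because they are more sociable. Candelaria (2020) separates these explanations without specifying the distribution of the link shocks. He relies on a special regressor in the sense of Lewbel (2000), that is, an exogenous covariate that can move the probability of any link from zero to one. This support condition is demanding in network data, where even the most favorable value of a covariate may leave a link unlikely.

I ask how much of the condition is needed. Agents $i$ and $j$ in a network of size $n$ are linked according to

$$D_{ij}=\mathbf 1\left[v_{ij}+\theta X_iX_j+A_i+A_j-U_{ij}\ge 0\right].\tag{1}$$

Here $X_i\in\{0,1\}$ is an observed type, $v_{ij}\in[0,L]$ is the special regressor, $A_i\in[0,R]$ is an unobserved fixed effect, and $|\theta|\le T$. The shocks $U_{ij}$ are i.i.d. with unknown distribution. The dependence between $A_i$ and $X_i$ is unrestricted. Let $d$ denote the order of the average degree and $m=nd$ the order of the number of links, so that the parametric rate is $m^{-1/2}$.

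The minimax error for $\theta$ behaves as follows.

| Support | $d=O(\log n)$ | $d/\log n\to\infty$ |
|---|---|---|
| $L<R+T$ | not identified | not identified |
| $R+T<L<2R+T$ | at least $n^{1/4-\epsilon}m^{-1/2}$ if $m\ge\sqrt n$; bounded away from zero if $m\le\sqrt n$ | $m^{-1/2}$ |
| $L>2R+T$ | $m^{-1/2}$ | $m^{-1/2}$ |

The lower bounds require the class of shock distributions to be large enough, in a way that depends on $\epsilon$ but not on $n$.

The first and main contribution is the lower bound in the middle row. In a network of constant average degree, reducing $L$ from just above $2R+T$ to just below it raises the minimax error from order $n^{-1/2}$ to at least $n^{-1/4-\epsilon}$. The bound covers every estimator based on the whole network, and it holds with infinitely smooth shock distributions.

The second contribution is a pair of estimators showing that both support thresholds, and the order $\log n$, are sharp. Neither estimator needs the link probability to approach zero or one. With independent shocks, the special regressor must cover the fixed effects and the homophily term, while the support of the shock is irrelevant.

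These results relate to earlier work as follows.

The closest papers are Candelaria (2020) and its directed counterpart, Qu, Chen, Yan and Chen (2024). Both require the support of the special regressor to contain that of the remaining index, shock included. Candelaria's second identification result assumes bounded heterogeneity, as I do, but it uses a regressor supported on the whole real line. These papers allow general covariates and some heteroskedasticity. My narrower model strengthens the lower bounds and limits the scope of the upper bounds.

With logistic shocks, Graham (2017) and Jochmans (2018) estimate homophily in sparse networks without a support condition. With an unknown distribution, Toth (2017) and Gao (2020) obtain identification when the fixed effects have a common support across covariate values. Gao, Li and Xu (2023) and Mugnier and Wang (2024) prove consistency in related models. I am not aware of earlier work that finds the support needed for the parametric rate, or shows that it depends on the degree.

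Outside networks, Magnac and Maurin (2007) and Khan and Tamer (2010) show how special regressor methods depend on tail conditions. Chamberlain (2010) shows that the information bound in a two-period binary panel is zero unless shocks are logistic. The obstruction found here concerns what a sparse network can reveal about the distribution of the fixed effects.

The proofs borrow several ideas. The perturbation of the lognormal law that preserves its moments is due to Stieltjes (1894) and Heyde (1963). Matching moments of Poisson mixtures is a standard route to lower bounds (e.g., Wu and Yang, 2016). The Poisson representation of a rank-one random graph is that of Norros and Reittu (2006). The first estimator adapts the cross-relation used in blind channel identification (Xu, Liu, Tong and Kailath, 1995), and the second applies Lewbel's integration argument to link counts.

Section 2 states the assumptions, Section 3 treats identification, Section 4 gives the rates, and Section 5 concludes. Proofs are in the appendices.

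## 2 Network formation model

Fix $L,R,T>0$. The researcher observes $(X_i)_{i\le n}$ and the symmetric arrays $(v_{ij})$ and $(D_{ij})$ generated by (1).

**Assumption 2.1.** The pairs $(X_i,A_i)$ are i.i.d. with $P[X_i=1]=1/2$. Given $X_i=x$, the fixed effect has an unknown law $\mu_x$ on $[0,R]$. Moreover, $|\theta|\le T$.

Since $\mathbf 1[X_i=X_j]=1-X_i-X_j+2X_iX_j$, the parameter $\theta/2$ is the coefficient on a same-type indicator once additive terms are absorbed into the fixed effects. The bound $R$ refers to the fixed effects as written in (1).

**Assumption 2.2.** The variables $(v_{ij})_{i<j}$ are i.i.d. uniform on $[0,L]$, and $(U_{ij})_{i<j}$ are i.i.d. with unknown distribution function $F$. These two arrays and $(X_i,A_i)_{i\le n}$ are mutually independent.

Both the product covariate and the independent draws of $v_{ij}$ follow Candelaria's simulation design. Section 4.4 relaxes uniformity.

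**Assumption 2.3.** For $\rho=\rho_n\in(0,1]$, a constant $M$, and all $t<t'$ in $J=[-T,L+2R+T]$,

$$F(t')\le M\rho,\qquad \frac{\rho}{M}\le\frac{F(t')-F(t)}{t'-t}\le M\rho .$$

The interval $J$ contains every possible value of the index, and $F$ is unrestricted outside it. The sequence $\rho$ governs sparsity. For example, a logit model with intercept $\log\rho$ satisfies the assumption with a fixed $M$. The expected degree is of order $d=n\rho$, and the expected number of links is of order $m=n^2\rho$.

### 2.1 Notation

A *structure* is a tuple $(\theta,F,\mu_0,\mu_1)$. Let $\mathcal P(\rho,M)$ be the set of structures satisfying Assumptions 2.1–2.3, and define

$$\mathcal R_n(M)=\inf_{\hat\theta}\ \sup_{\mathcal P(\rho_n,M)}E|\hat\theta-\theta| .$$

For a probability measure $\nu$ and a function $g$, write $\nu g(t)=\int g(t+a)\,\nu(da)$. These averaging operators commute with one another and with translations. Total variation distance is denoted by TV, and $\mathsf H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The letters $c$ and $C$ denote positive constants that do not depend on $n$, $\rho$ or the structure.

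## 3 Identification

### 3.1 Identification from dyads

Call the law of $(D_{ij},v_{ij},X_i,X_j)$ the *dyadic distribution*. Although Candelaria's special regressor estimand is written in terms of tetrads, it is linear in the links and depends only on this law. The dyadic distribution is equivalent to the three functions

$$G_{xx'}(s)=P[D_{ij}=1\mid v_{ij}=s,X_i=x,X_j=x']=\mu_x\mu_{x'}F(s+\theta xx'),\qquad s\in[0,L].$$

Commutativity gives two relations that do not involve $F$:

$$\mu_1G_{00}(s)=\mu_0G_{01}(s),\qquad \mu_1G_{01}(s+\theta)=\mu_0G_{11}(s).$$

For $|\vartheta|\le T$ and a pair $\nu=(\nu_0,\nu_1)$ of laws on $[0,R]$, measure their violation by

$$\Delta(G;\vartheta,\nu)=\sup_{s\in[0,R+T]}\left|\nu_1G_{00}(s)-\nu_0G_{01}(s)\right|+\sup_{s,\,s+\vartheta\in[0,R+T]}\left|\nu_1G_{01}(s+\vartheta)-\nu_0G_{11}(s)\right|.\tag{2}$$

This criterion uses $G$ only on $[0,2R+T]$. Many pairs $\nu$ may set it to zero, but Lemma B.1 shows that they all require $\vartheta=\theta$. The next theorem also shows that no shorter interval suffices.

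**Theorem 3.1.** *Let Assumptions 2.1–2.3 hold.*

*(a) If $L\ge 2R+T$, the dyadic distribution identifies $\theta$.*

*(b) If $L<2R+T$, there are $M,c>0$, depending only on $(L,R,T)$, such that for every $\rho$ the class $\mathcal P(\rho,M)$ contains two structures with the same dyadic distribution and coefficients at least $c$ apart. Moreover, $\mathcal R_n(M)\ge c$ whenever $m\le\sqrt n$.*

*Proof.* See Appendix A.1.

Below $2R+T$, therefore, no reweighting of individual links can repair the special regressor estimand. Any further information must come from links that share an agent.

### 3.2 Identification from the whole network

The quantity $2R+T$ is the largest possible range of $\theta X_iX_j+A_i+A_j$. When the partner $j$ is held fixed, the largest range is $R+T$. A shorter support cannot be compensated by any amount of data.

**Theorem 3.2.** *There are $M,c>0$, depending only on $(L,R,T)$, with the following properties.*

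*(a) If $L<R+T$, then for every $\rho$ the class $\mathcal P(\rho,M)$ contains two structures whose coefficients are at least $c$ apart and which generate the same law of the data for every $n$.*

*(b) For any $L$, $\mathcal R_n(M)\ge c\,m^{-1/2}$ whenever $m\ge1$.*

*Proof.* See Appendix A.2.

## 4 Rates of convergence

### 4.1 Lower bound

In the example behind Theorem 3.1(b), the two structures have different degree distributions. A network of constant average degree therefore distinguishes them. The main result shows that the difference can be hidden from the whole network.

**Theorem 4.1.** *Let $L<2R+T$, $\epsilon>0$ and $C_0>0$. There are $M$ and $n_0$ such that the following holds whenever $n\ge n_0$ and $n^{-1/2}\le d\le C_0\log n$. The class $\mathcal P(\rho,M)$ contains two structures whose coefficients $\theta_0,\theta_1$ and laws of the data $P_0,P_1$ satisfy*

$$|\theta_0-\theta_1|\ge 4n^{1/4-\epsilon}m^{-1/2},\qquad \mathrm{TV}(P_0,P_1)\le\tfrac12 .$$

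*Consequently, $\mathcal R_n(M)\ge n^{1/4-\epsilon}m^{-1/2}$.*

*Proof.* See Appendix A.3.

The idea is the following. If $F$ is close to a multiple of $e^{\alpha t}$, an agent's links depend on her fixed effect mainly through $e^{\alpha A_i}$. This quantity is unchanged by the imaginary shift $A_i\mapsto A_i+2\pi\mathrm i/\alpha$. For Gaussian fixed effects, the shift corresponds to a real, oscillating perturbation of the density.

I give $F$ the slightly different exponent $\alpha-\eta$ on the left part of its domain. On that part the perturbation acts as a real translation, and on the right part it has no effect. When $L<2R+T$, pairs of type-0 agents can be confined to the left part and pairs of type-1 agents to the right part. A change in $\theta$ then absorbs the discrepancy. All first-order terms in the likelihood cancel, up to a negligible truncation error, so $\eta$ can be almost as large as $(nd^2)^{-1/4}$.

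For both structures, $F/\rho$ converges to a multiple of $e^{\alpha t}$ on $J$, together with each of its derivatives. The loss is thus not caused by roughness of $F$.

### 4.2 Estimation with long support

Suppose $w=L-2R-T>0$, and let $n_x$ be the number of agents of type $x$. For $s\in[0,2R+T]$, define

$$\hat G_{xx'}(s)=\frac1{n_xn_{x'}}\sum_{i\ne j}\mathbf 1[X_i=x,X_j=x']\,D_{ij}\,\mathbf 1[s<v_{ij}\le s+w].$$

Let $(\hat\theta,\hat\nu)$ minimize $\Delta(\hat G;\vartheta,\nu)$ over the multiples $\vartheta$ of $T/n$ in $[-T,T]$ and the laws $\nu_0,\nu_1$ supported on the multiples of $R/n$ in $[0,R]$. For each $\vartheta$ this is a linear program. Take the smallest minimizing $\vartheta$, and set $\hat\theta=0$ if a type is absent.

**Theorem 4.2.** *If $L>2R+T$, then for all $n$ and $\rho$,*

$$\sup_{\mathcal P(\rho,M)}E|\hat\theta-\theta|\le Cm^{-1/2},$$

*where $C$ depends only on $(L,R,T,M)$.*

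*Proof.* See Appendix A.4.

The estimator uses neither $\rho$ nor $M$. It is consistent whenever the expected number of links diverges, even if most agents are isolated.

### 4.3 Estimation with many links per agent

Suppose instead that $w=(L-R-T)/4>0$. Take three disjoint sets of agents $\mathcal I,\mathcal J,\mathcal J'$, each of size $\lfloor n/3\rfloor$. For $i\in\mathcal I$, $x\in\{0,1\}$ and $s\in[0,L-w]$, let

$$N_{ix}(s)=\sum_{j\in\mathcal J}\mathbf 1[X_j=x]\,D_{ij}\,\mathbf 1[s<v_{ij}\le s+w].$$

Define $N'_{ix}(s)$ in the same way from $\mathcal J'$, and put

$$\tau_x=\tfrac12\Big(\max_{i\in\mathcal I}N'_{ix}(0)+\min_{i\in\mathcal I}N'_{ix}(L-w)\Big),\qquad D^*_{ix}=\int_0^{L-w}\mathbf 1[N_{ix}(s)\ge\tau_x]\,ds .$$

Let $\tilde\theta$ be the average of $D^*_{i1}-D^*_{i0}$ over the type-1 agents in $\mathcal I$, minus its average over the type-0 agents. Set $\tilde\theta=0$ if either group is empty.

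**Theorem 4.3.** *If $L>R+T$, there are $C$ and $C_1$, depending only on $(L,R,T,M)$, such that*

$$\sup_{\mathcal P(\rho,M)}E|\tilde\theta-\theta|\le Cm^{-1/2}$$

*whenever $n\ge3$ and $d\ge C_1\log n$.*

*Proof.* See Appendix A.5.

A single link does not satisfy the large support condition. The binary outcome $\mathbf 1[N_{ix}(s)\ge\tau_x]$ does, up to an error $e^{-cd}$, and this error is negligible once $d$ is a large multiple of $\log n$.

### 4.4 When the parametric rate is attainable

**Corollary 4.1.** *Let $m\to\infty$ and $L\notin\{R+T,\,2R+T\}$. Then $\mathcal R_n(M)=O(m^{-1/2})$ for every fixed $M$ if and only if*

$$L>2R+T,\qquad\text{or}\qquad L>R+T\ \text{ and }\ d/\log n\to\infty .$$

*Proof.* Sufficiency follows from Theorems 4.2 and 4.3. If $L<R+T$, Theorem 3.2(a) rules out consistency. In the remaining case, $L<2R+T$ and $d\le C_0\log n$ along a subsequence. Fix $M$ large. Along that subsequence, $\sqrt m\,\mathcal R_n(M)\ge c\sqrt m$ when $m\le\sqrt n$, by Theorem 3.1(b). When $m\ge\sqrt n$, Theorem 4.1 gives $\sqrt m\,\mathcal R_n(M)\ge n^{1/8}$. Both bounds diverge. ∎

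Uniformity of $v_{ij}$ is not essential. The lower bounds are proved conditionally on $(X_i)$ and $(v_{ij})$. They hold for any array with values in $[0,L]$ that is independent of the unobservables given the types, including an array built from agent-level variables.

For the upper bounds, suppose that the $v_{ij}$ are conditionally independent, with a known density $f(v\mid X_i,X_j)\ge\underline f>0$ on $[0,L]$. Retain each link with probability $\underline f/f(v_{ij}\mid X_i,X_j)$. The retained links and their regressors are distributed as in the uniform design, with $L\underline fF$ in place of $F$ on $J$. Both estimators use $v_{ij}$ only at linked dyads, so their bounds carry over.

## 5 Conclusion

In the two-type model with independent shocks, the support that a special regressor needs for the parametric rate depends on sparsity. It must cover the heterogeneity of one agent when degrees grow faster than $\log n$, and that of both agents otherwise.

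Three questions remain open. I have not determined the exact minimax rate in the sparse intermediate regime, where the exponent $1/4$ is only a lower bound on the loss. The rates at the two boundary values of $L$ are also undetermined. Finally, the least favorable structures separate the fixed effects of the two types, as Candelaria's model permits. A quantitative overlap condition could change the thresholds.

## A Appendix

I use the following standard facts (Tsybakov, 2009, Chapter 2). For any two structures in $\mathcal P(\rho,M)$,

$$\mathcal R_n(M)\ge\tfrac12|\theta_0-\theta_1|\,\{1-\mathrm{TV}(P_0,P_1)\},\qquad 1-\mathrm{TV}(P_0,P_1)\ge\tfrac12e^{-\mathrm{KL}(P_0,P_1)} .\tag{3}$$

Also, $\mathrm{TV}\le\mathsf H$, and $\mathsf H^2$ is subadditive over product measures. The divergence of Bernoulli$(p)$ from Bernoulli$(\bar p)$ is at most $(p-\bar p)^2/\{\bar p(1-\bar p)\}$.

The distribution functions below are specified only on $J$, where they take values in $(0,1/2]$. Each can be extended to a distribution on $\mathbb R$ with positive density and mean zero.

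### A.1 Proof of Theorem 3.1

**Part 1: Identification.** Suppose that $(\theta,F,\mu)$ and $(\vartheta,F^\dagger,\nu)$ generate the same dyadic distribution. By continuity, they generate the same $G$ on $[0,L]$. The second structure gives $\Delta(G;\vartheta,\nu)=0$. Since $[-T,4R+2T]\subset J$, Lemma B.1 applies to the first structure with $g=F$ and yields $\vartheta=\theta$.

**Part 2: A template for the lower bounds.** Let $L<2R+T$, and set

$$h=\min\{R/3,\;T,\;(2R+T-L)/8\},\qquad \bar a=R-2h,\qquad t_0=L+h .$$

Take functions $F_0,F_1$, laws $q_0,q_1$ on $[-h,h]$, and $\delta\in(0,h]$. For $k\in\{0,1\}$, structure $k$ has

$$\theta_k=T-k\delta,\qquad F(t)=F_k(t-k\delta),\qquad A_i=X_i(\bar a+k\delta+\xi_i),$$

where the $\xi_i$ are i.i.d. with law $q_k$ and independent of the types. Then $A_i\in[0,R]$ and $|\theta_k|\le T$. The conditional link probability is

$$\begin{cases}F_k(v_{ij}-k\delta),& X_i=X_j=0,\\ F_k(v_{ij}+\bar a+\xi_i),& X_i=1,\ X_j=0,\\ F_k(v_{ij}+2\bar a+T+\xi_i+\xi_j),& X_i=X_j=1.\end{cases}\tag{4}$$

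The argument in the first line is at most $t_0-h$. The argument in the third is at least $2R+T-6h\ge t_0+h$.

**Part 3: Equal dyadic distributions.** With $\gamma=c\rho$, take

$$F_0(t)=\gamma\begin{cases}e^{t-t_0},&t\le t_0,\\ 1+t-t_0,&t\ge t_0,\end{cases}\qquad F_1(t)=\frac{F_0(t-h)+F_0(t+h)}2 .$$

Let $q_0$ be uniform on $\{-h,h\}$, let $q_1$ be the point mass at zero, and let $\delta=\log\cosh h$. For small $c$ and large $M$, both structures belong to $\mathcal P(\rho,M)$.

Average (4) over $\xi$. The first line is the same for $k=0$ and $k=1$, because $F_1(t)=e^\delta F_0(t)$ for $t\le t_0-h$. The second is the same by the definition of $F_1$. The third is the same because $F_0$ is affine on $[t_0,\infty)$. Hence the dyadic distributions coincide.

**Part 4: Very sparse networks.** Condition on the types and regressors, and order the dyads $e=\{i,j\}$. Under structure 1, the links are independent with probabilities $\bar p_e\in[c\rho,1/2]$. Under structure 0 and given $\xi$, they are independent with probabilities

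$$\bar p_e+\beta_{ei}\xi_i+\beta_{ej}\xi_j,\qquad |\beta_{ei}|,|\beta_{ej}|\le C\rho .$$

The chain rule for KL divergence, followed by Jensen's inequality, gives

$$\mathrm{KL}(P_0,P_1)\le C\rho\sum_e\sum_{i\in e}E_0\big(E_0[\xi_i\mid D_{e'},\,e'<e]\big)^2\le Cn^2\rho\max_iE_0\big(E_0[\xi_i\mid D,\xi_{-i}]\big)^2 .$$

Given $\xi_{-i}$, let $P_\pm$ be the law of $D$ when $\xi_i=\pm h$. The conditional second moment of $E_0[\xi_i\mid D,\xi_{-i}]$ equals

$$\frac{h^2}2\sum_D\frac{(P_+(D)-P_-(D))^2}{P_+(D)+P_-(D)}\le h^2\,\mathsf H^2(P_+,P_-)\le Cn\rho ,$$

since only $n-1$ links depend on $\xi_i$. Thus $\mathrm{KL}(P_0,P_1)\le Cn^3\rho^2=Cm^2/n$, and (3) completes the proof. ∎

### A.2 Proof of Theorem 3.2

Let $F_0(t)=\gamma(1+T+t)$, with $\gamma=c\rho$ and $c$ small.

(a) Set $A_i=RX_i$ and $\delta=\min\{T,(R+T-L)/2\}$. Let $F_1$ equal $F_0$ for $t\le L+R$, equal $F_0+\gamma\delta$ for $t\ge2R+T-\delta$, and be affine in between. Its slope lies in $[\gamma,2\gamma]$.

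Compare $(\theta,F)=(T,F_0)$ with $(T-\delta,F_1)$. If $X_iX_j=0$, the index is at most $L+R$, where $F_0$ and $F_1$ agree. If $X_iX_j=1$, then $F_1(v_{ij}+2R+T-\delta)=F_0(v_{ij}+2R+T)$. All link probabilities therefore coincide.

(b) Take $F=F_0$ and $A_i=0$, and compare $\theta=0$ with $\theta=Tm^{-1/2}$. The KL divergence is at most $Cn^2\rho/m=C$. Apply (3). ∎

### A.3 Proof of Theorem 4.1

It suffices to treat $\epsilon\le1$. Constants may depend on $(L,R,T,\epsilon,C_0)$, and $n$ is large. I use the template in Part 2 of Appendix A.1.

**Part 1: Construction.** Define the constants $b=\min\{1,h\sqrt{\epsilon/32}\}$ and $\alpha=2\pi/b$, and the sequences

$$\sigma^2=\frac{h^2}{16\log n},\qquad \lambda=e^{-b^2/(2\sigma^2)}=n^{-8b^2/h^2},\qquad \eta=\lambda^2(nd^2)^{-1/4},$$

$$\kappa=\frac{\rho}{51C_0},\qquad \gamma=\kappa\, e^{-1-\alpha(L+2R+T)} .$$

Then $n^{-\epsilon/4}\le\lambda\to0$, $\eta\le\lambda^2$, and $e^{-h^2/(2\sigma^2)}=n^{-8}$.

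Let $\phi$ be the $N(0,\sigma^2)$ density, regarded as an entire function, and let $c_\phi=\int_{-h}^h\phi\ge1/2$. On $[-h,h]$, define the probability densities

$$q_1(\xi)=\phi(\xi)/c_\phi,\qquad q_0(\xi)=q_1(\xi)\left\{1-\tfrac12\sin(b\xi/\sigma^2)\right\}.\tag{5}$$

For complex $z$ and real $t$, define

$$\psi(z)=1+\int_{\mathbb R}(t_0-s)_+\,\phi(z-s)\,ds,$$

$$u_0(z)=e^{\eta\psi(z)}-1,\qquad u_1(t)=u_0(t)-\frac\lambda2\operatorname{Im}u_0(t+\mathrm ib).$$

The functions $\psi$ and $u_0$ are entire and real on the real axis. Finally, set

$$F_k(t)=1-\exp\left\{-\gamma e^{\alpha t}(1+u_k(t))\right\},\qquad \delta=\frac{\log\{1+\frac\lambda2\sin(\eta b)\}}{\alpha-\eta}.$$

We have $\delta\sim\lambda\eta b/(2\alpha)$ and $(nd^2)^{-1/4}=n^{1/4}m^{-1/2}$. Hence

$$h\ge\delta\ge c\,n^{-3\epsilon/4}\,n^{1/4}m^{-1/2}\ge4n^{1/4-\epsilon}m^{-1/2}.$$

**Part 2: Properties of the shock distributions.** Let $z=t+\mathrm is$, with $|s|\le b$ and $t\in J'=[-T-h,L+2R+T]$. For every real $r$ we have $|\phi(r+\mathrm is)|\le\phi(r)/\lambda$. Also, $\psi'(z)=-\int_{-\infty}^{t_0}\phi(z-r)\,dr$. Therefore

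$$|\psi(z)|\le C/\lambda,\qquad|\psi'(z)|\le1/\lambda,\qquad1\le\psi(t)\le C,\qquad|\psi'(t)|\le1 .$$

Since $\eta/\lambda\to0$, it follows that $|u_0(z)|\le1$ and $|u_0'(z)|\le2\eta/\lambda$. Thus $|u_1(t)-u_0(t)|\le b\eta\le\eta\le u_0(t)$, and

$$0\le u_k\le C\eta,\qquad|u_k'|\le C\eta\qquad\text{on }J'.\tag{6}$$

Because $\gamma$ is a constant multiple of $\rho$ and $\rho\to0$, (6) gives

$$F_k(t)=\gamma e^{\alpha t}(1+o(1)),\qquad F_k'(t)=\alpha\gamma e^{\alpha t}(1+o(1))$$

uniformly on $J'$. Both structures thus lie in $\mathcal P(\rho,M)$ for a fixed $M$. Moreover, $\psi''(z)=\phi(z-t_0)$, so each derivative of $u_k$ is at most $C\lambda$ times a power of $\log n$. This proves the smoothness claim in Section 4.1.

Next, use the identity $\int(t_0-r)\phi(z-r)\,dr=t_0-z$ and the tail bound $\int_h^\infty(r-h)\phi(r)\,dr\le\sigma n^{-8}$. They give

$$\psi(z)=\begin{cases}1+t_0-z+O(n^{-7}),&t\le t_0-h,\\ 1+O(n^{-7}),&t\ge t_0+h.\end{cases}$$

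For $t\ge t_0+h$, therefore, $1+u_k(t)=e^\eta+O(n^{-7})$ for both $k$. For $t\le t_0-h$,

$$1+u_k(t)=e^{\eta(1+t_0-t)}\left\{1+\tfrac{k\lambda}2\sin(\eta b)\right\}+O(n^{-7})=e^{\eta(1+t_0-t)+k(\alpha-\eta)\delta}+O(n^{-7}).$$

In particular, $F_1(v-\delta)=F_0(v)+O(n^{-7})$ for $v\in[0,L]$.

**Part 3: Reduction to independent agents.** Condition on the types and regressors, whose law is the same under both structures. All bounds below are uniform in their values. Put

$$y(\xi)=e^{\alpha(\xi-h)},\qquad y_i=y(\xi_i)\in(0,1].$$

By Part 2, changing the probabilities in (4) by $O(n^{-7})$ yields the following experiment, at a total variation cost of $O(n^{-5})$.

- Two type-0 agents are linked with probability $F_0(v_{ij})$.
- A type-1 agent $i$ and a type-0 agent $j$ are linked when $N_{ij}\ge1$. Here $N_{ij}$ is Poisson with mean $\kappa_{ij}y_i\{1+u_k(v_{ij}+\bar a+\xi_i)\}$, and $\kappa_{ij}=\gamma e^{\alpha(v_{ij}+\bar a+h)}$.
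- Two type-1 agents are linked with probability $1-e^{-\kappa_{ij}y_iy_j}$, where $\kappa_{ij}=\gamma e^{\eta+\alpha(v_{ij}+2\bar a+T+2h)}$.

These variables are independent given $\xi$. Each $\kappa_{ij}$ is known, does not depend on $k$, and is at most $\kappa$. The links in the first group are independent of the rest and have the same law under both structures, so they can be discarded.

Give each type-1 agent an auxiliary count $N_{i*}$, conditionally independent and Poisson with mean $50\kappa ny_i$. By Lemma B.2, the links in the third group can be simulated from these counts, without knowing $k$ or $\xi$, with total variation error at most $0.12$.

The vectors $\mathbf N_i=(N_{i*},(N_{ij})_{j:X_j=0})$ are independent across type-1 agents. Writing $P_{k,i}$ for their laws, we obtain

$$\mathrm{TV}(P_0,P_1)\le0.24+O(n^{-5})+\Big\{\sum_{i:X_i=1}\mathsf H^2(P_{0,i},P_{1,i})\Big\}^{1/2}.\tag{7}$$

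**Part 4: One agent.** Fix $i$ and apply Lemma B.3 with $\kappa_*=50\kappa n$, $u_{0*}=0$, $\kappa_j=\kappa_{ij}$ and $u_{0j}(z)=u_0(v_{ij}+\bar a+z)$. In the notation of that lemma,

$$\bar\kappa\le51\kappa n=d/C_0\le\log n,\qquad \bar u=C\eta,\qquad \bar\kappa\bar u\le Cd^{1/2}n^{-1/4}\to0 .$$

Its remaining hypotheses were verified in Part 2. Since $d^2\eta^4=\lambda^8/n$ and $\phi(h)\le\sigma^{-1}n^{-8}$,

$$\mathsf H^2(P_{0,i},P_{1,i})\le C\left\{\lambda^8/n+\sigma^{-1}n^{-6}(1+\log n)\right\}=o(1/n).$$

By (7), $\mathrm{TV}(P_0,P_1)\le1/2$ for large $n$. The risk bound follows from (3). ∎

### A.4 Proof of Theorem 4.2

Condition on all $(X_i,A_i)$, and suppose $n_0,n_1\ge n/4$. The complementary event has probability at most $2e^{-n/8}$, so it contributes at most $C/n\le Cm^{-1/2}$ to the risk.

Let $\hat\mu_x$ be the empirical law of the fixed effects of type $x$. Define

$$\bar F(t)=\frac1L\int_0^wF(t+u)\,du,\qquad G_{xx'}(s)=\hat\mu_x\hat\mu_{x'}\bar F(s+\theta xx').\tag{8}$$

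On $[-T,4R+2T]$, the slope of $\bar F$ lies between $c\rho$ and $C\rho$. The conditional mean of $\hat G_{xx'}$ is $G_{xx'}+O(\rho/n)$, where the error comes from the omitted terms with $i=j$.

Let $e$ range over the dyads with a given pair of types, and let $\varsigma_e$ be independent random signs. Symmetrization, followed by Doob's $L^2$ inequality after sorting the $v_e$, gives

$$E\sup_s\Big|\sum_e\big(D_e\mathbf 1[v_e\le s]-E\,D_e\mathbf 1[v_e\le s]\big)\Big|\le2E\sup_s\Big|\sum_e\varsigma_eD_e\mathbf 1[v_e\le s]\Big|\le4\Big(E\sum_eD_e\Big)^{1/2}\le C\sqrt m .$$

Hence $\varepsilon_n=\max_{x,x'}\sup_s|\hat G_{xx'}(s)-G_{xx'}(s)|$ satisfies

$$E\varepsilon_n\le C(\sqrt m/n^2+\rho/n)\le C\rho\,m^{-1/2}.$$

The criteria $\Delta(\hat G;\cdot)$ and $\Delta(G;\cdot)$ differ by at most $4\varepsilon_n$. Rounding $\theta$ and the atoms of $\hat\mu_0,\hat\mu_1$ to the grids gives a feasible point at which $\Delta(G;\cdot)\le C\rho/n$. Therefore

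$$\Delta(G;\hat\theta,\hat\nu)\le8\varepsilon_n+C\rho/n .$$

Lemma B.1 with $g=\bar F$ yields $|\hat\theta-\theta|\le C(\varepsilon_n/\rho+1/n)$. Taking expectations proves the theorem. ∎

### A.5 Proof of Theorem 4.3

Define $\bar F$ as in (8), with the $w$ of Section 4.3. Fix $x$, and for $i\in\mathcal I$ put $B_i=A_i+\theta X_ix$. Let

$$t_-=\max_iB_i,\qquad t_+=\min_iB_i+L-w .$$

The $B_i$ have range at most $R+T$, so $t_+-t_-\ge3w$. For $t\in[-T,R+T+L-w]$, define

$$K(t)=\sum_{j\in\mathcal J:\,X_j=x}\bar F(t+A_j),\qquad\bar K(t)=E\,K(t).$$

Both functions are at most $Cd$. Also, $\bar K$ is increasing, with $\bar K(t_+)-\bar K(t_-)\ge8c_1d$ for a constant $c_1>0$.

**Part 1: The threshold.** Given the characteristics of the agents in $\mathcal I$, the count $N'_{ix}(s)$ is binomial with mean $\bar K(s+B_i)$. Apply Bernstein's inequality to these counts at $s=0$ and $s=L-w$. Apply Hoeffding's inequality to $K(t_\pm)$ and to the type frequencies. Outside an event of probability $Cne^{-cd}$, each type makes up at least a quarter of $\mathcal I$ and of $\mathcal J$, and for both $x$,

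$$\left|\tau_x-\tfrac12\{\bar K(t_-)+\bar K(t_+)\}\right|\le c_1d,\qquad|K(t_\pm)-\bar K(t_\pm)|\le c_1d .$$

When these conditions hold, $K$ is continuous with slope at least $cd$, and

$$K(t_-)+2c_1d\le\tau_x\le K(t_+)-2c_1d .\tag{9}$$

Let $t^*\in(t_-,t_+)$ solve $K(t^*)=\tau_x$.

**Part 2: Bias and variance.** Condition on all $(X_i,A_i)$ and on $(\tau_0,\tau_1)$, and suppose the conditions of Part 1 hold. This conditioning does not involve the pairs $(v_{ij},U_{ij})$ with $i\in\mathcal I$ and $j\in\mathcal J$.

The count $N_{ix}(s)$ is then a sum of independent Bernoulli variables with probabilities $\bar F(s+B_i+A_j)$. Its law depends on $(i,s)$ only through $s+B_i$. Thus

$$P[N_{ix}(s)\ge\tau_x]=\Pi(s+B_i)$$

for a function $\Pi$ common to all $i$. Bernstein's inequality gives

$$\left|\Pi(t)-\mathbf 1[t\ge t^*]\right|\le e^{-c(K(t)-\tau_x)^2/d}\le e^{-cd(t-t^*)^2}.$$

By (9), the middle expression is at most $e^{-cd}$ outside $(t_-,t_+)$. Every interval $[B_i,B_i+L-w]$ contains $[t_-,t_+]$, so

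$$E D^*_{ix}=\int_{B_i}^{B_i+L-w}\Pi(t)\,dt=B_i+\Big\{L-w-t_++\int_{t_-}^{t_+}\Pi(t)\,dt\Big\}+O(e^{-cd}).$$

The term in braces does not depend on $i$. By Minkowski's inequality, the standard deviation of $D^*_{ix}$ is at most $\int\sqrt{\Pi(1-\Pi)}\le Cd^{-1/2}$.

The differences $D^*_{i1}-D^*_{i0}$ are conditionally independent across $i$. Their variances are at most $C/d$, and their means equal a common constant plus $\theta X_i+O(e^{-cd})$. Since $|\tilde\theta|\le2L$ always,

$$E|\tilde\theta-\theta|\le C\left\{(nd)^{-1/2}+ne^{-cd}\right\}.$$

For $d\ge C_1\log n$ with $C_1$ large, $ne^{-cd}\le1/n\le m^{-1/2}$. ∎

## B Technical Appendix

### B.1 Stability of the cross-relations

**Lemma B.1.** *Let $\mu_0,\mu_1,\nu_0,\nu_1$ be laws on $[0,R]$, and let $|\theta|,|\vartheta|\le T$. Suppose $g(t')-g(t)\ge c_g(t'-t)$ for $t<t'$ in $[-T,4R+2T]$, where $c_g>0$. Put $G_{xx'}(s)=\mu_x\mu_{x'}g(s+\theta xx')$. Then*

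$$\Delta(G;\theta,\mu)=0\qquad\text{and}\qquad c_g|\vartheta-\theta|\le\Delta(G;\vartheta,\nu).$$

*Proof.* The first claim follows from commutativity. For the second, let $s_0=\max\{0,-\vartheta\}$, so that $s_0$ and $s_0+\vartheta$ lie in $[0,T]$. Define

$$H_1=\nu_1\mu_0\mu_0\mu_1g,\qquad H_0=\nu_0\mu_0\mu_1\mu_1g .$$

Evaluate the first difference in (2) at $s=s_0+\vartheta+a$ and average over $a\sim\mu_1$. The result is $H_1(s_0+\vartheta)-H_0(s_0+\vartheta)$.

Evaluate the second difference at $s=s_0+a$ and average over $a\sim\mu_0$. The result is $H_1(s_0+\vartheta)-H_0(s_0+\theta)$.

All these values of $s$ are admissible in (2). Subtracting gives

$$|H_0(s_0+\vartheta)-H_0(s_0+\theta)|\le\Delta(G;\vartheta,\nu).$$

Both arguments lie in $[-T,2T]$, where $H_0$ has slope at least $c_g$. ∎

### B.2 Simulating a rank-one network

**Lemma B.2.** *Consider at most $n$ agents with unknown weights $y_i\in(0,1]$, and known numbers $0\le\kappa_{ij}\le\kappa$. Let the $N_{i*}$ be independent Poisson variables with means $50\kappa ny_i$. There is a randomized map from $(N_{i*})$ to graphs, not depending on $y$, whose output is within total variation $0.12$ of the graph with independent links of probabilities $1-e^{-\kappa_{ij}y_iy_j}$.*

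*Proof.* Let $Y=\sum_iy_i\le n$. Take an i.i.d. sequence of labels, equal to $i$ with probability $y_i/Y$, and an independent $\mathcal E\sim\text{Poisson}(\kappa Y^2/2)$. Group the first $2\mathcal E$ labels into consecutive pairs. For $i<j$, the numbers of pairs equal to $\{i,j\}$ are independent Poisson variables with means $\kappa y_iy_j$. Discard loops, retain each pair $\{i,j\}$ with probability $\kappa_{ij}/\kappa$, and link $i$ and $j$ if such a pair remains. This generates the target graph.

The simulator lists each label $i$ exactly $N_{i*}$ times, in random order. The list is distributed as the first $N$ terms of the sequence above, where $N\sim\text{Poisson}(50\kappa nY)$ is independent of the sequence. The simulator sets $\hat Y=N/(50\kappa n)$, draws $\hat{\mathcal E}\sim\text{Poisson}(\kappa\hat Y^2/2)$, and proceeds as above. If $2\hat{\mathcal E}>N$, it returns the empty graph.

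The total variation distance between Poisson laws with means $a$ and $a'$ is at most $|\sqrt a-\sqrt{a'}|$. We can therefore couple $\mathcal E$ and $\hat{\mathcal E}$, independently of the labels, so that

$$P[\mathcal E\ne\hat{\mathcal E}]\le\sqrt{\kappa/2}\;E|\hat Y-Y|\le\sqrt{Y/(100n)}\le0.1 .$$

Markov's inequality, conditional on $N$, gives $P[2\hat{\mathcal E}>N]\le E\hat Y/(50n)\le0.02$. Outside these two events the graphs coincide. ∎

### B.3 An imaginary shift in a Poisson mixture

Let $h,b,\lambda,\phi,q_0,q_1$ and $y(\cdot)$ be as in Appendix A.3.

**Lemma B.3.** *Let $\kappa_j>0$ be finitely many numbers with sum $\bar\kappa$. Let the functions $u_{0j}$ be entire, real on the real axis, and bounded in modulus by one on the rectangle $[-h,h]+\mathrm i[0,b]$. Define*

$$u_{1j}(\xi)=u_{0j}(\xi)-\frac\lambda2\operatorname{Im}u_{0j}(\xi+\mathrm ib).$$

*Suppose that $0\le u_{kj}\le\bar u\le1$ on $[-h,h]$ and that $\bar\kappa\bar u\le1/2$. Let $P_k$ be the law of $\mathbf N=(N_j)$ when $\xi\sim q_k$ and, given $\xi$, the $N_j$ are independent Poisson variables with means $\kappa_jy(\xi)\{1+u_{kj}(\xi)\}$. Then, for an absolute constant $C$,*

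$$\mathsf H^2(P_0,P_1)\le C\left\{\bar\kappa^2\bar u^4+\phi(h)\,e^{2\bar\kappa}(1+\bar\kappa)\right\}.$$

*Proof.*

**Step 1. Expansion of the likelihood.** Let $Q$ be the law of $(\xi,\mathbf N)$ under which $\xi\sim q_1$ and the counts have conditional probability function

$$\ell(\mathbf N;\xi)=e^{-\bar\kappa y(\xi)}\prod_j\frac{(\kappa_jy(\xi))^{N_j}}{N_j!}.$$

Since $\alpha b=2\pi$, both $y$ and $\ell$ are entire functions of $\xi$ with period $\mathrm ib$. The conditional likelihood ratio of hypothesis $k$ is

$$Z_k=\prod_j(1+u_{kj})^{N_j}e^{-\kappa_jyu_{kj}}=1+S_k+r_k,\qquad S_k=\sum_j(N_j-\kappa_jy)\,u_{kj},$$

where the equation defines the remainder $r_k$. Put $V_k=\sum_j\kappa_jyu_{kj}^2\le\bar\kappa\bar u^2\le1/2$. Poisson moment calculations give

$$E_Q[Z_k^2\mid\xi]=e^{V_k},\qquad E_Q[Z_kS_k\mid\xi]=E_Q[S_k^2\mid\xi]=V_k .$$

Hence $E_Q[r_k^2\mid\xi]=e^{V_k}-1-V_k\le\bar\kappa^2\bar u^4$.

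Let $\omega(\xi)=-\frac12\sin(b\xi/\sigma^2)$. By (5), the densities of $P_0$ and $P_1$ with respect to the $Q$-law of $\mathbf N$ are

$$p_0=E_Q[(1+\omega)Z_0\mid\mathbf N],\qquad p_1=E_Q[Z_1\mid\mathbf N].$$

Thus $p_0-p_1=g+r$, where

$$g=E_Q[\omega(1+S_0)+S_0-S_1\mid\mathbf N],\qquad r=E_Q[(1+\omega)r_0-r_1\mid\mathbf N].$$

Jensen's inequality gives $E_Qr^2\le C\bar\kappa^2\bar u^4$.

**Step 2. Cancellation of the first-order term.** For fixed $\mathbf N$, define the entire function

$$\Phi(z)=\lambda\,\phi(z-\mathrm ib)\,\ell(\mathbf N;z)\,\{1+S_0(z)\}.$$

For real $\xi$, we have $\lambda\phi(\xi-\mathrm ib)=\phi(\xi)e^{\mathrm ib\xi/\sigma^2}$, and therefore

$$\operatorname{Im}\Phi(\xi)=-2\phi(\xi)\,\ell(\mathbf N;\xi)\,\omega(\xi)\{1+S_0(\xi)\}.$$

By periodicity and the definition of $u_{1j}$,

$$\operatorname{Im}\Phi(\xi+\mathrm ib)=\lambda\phi(\xi)\,\ell(\mathbf N;\xi)\operatorname{Im}S_0(\xi+\mathrm ib)=2\phi(\xi)\,\ell(\mathbf N;\xi)\{S_0(\xi)-S_1(\xi)\}.$$

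It follows that

$$Q(\mathbf N)\,g(\mathbf N)=\frac1{2c_\phi}\operatorname{Im}\int_{-h}^h\{\Phi(\xi+\mathrm ib)-\Phi(\xi)\}\,d\xi .$$

By Cauchy's theorem, the modulus of this integral is at most the integral of $|\Phi|$ over the two vertical sides $z=\pm h+\mathrm is$, $0\le s\le b$. On those sides $|y(z)|=y(\pm h)\le1$, and

$$\lambda|\phi(z-\mathrm ib)|\le\phi(h),\qquad|\ell(\mathbf N;z)|\le e^{2\bar\kappa}\ell(\mathbf N;\pm h),\qquad|1+S_0(z)|\le1+\bar\kappa+\sum_jN_j .$$

Summing over $\mathbf N$, and using $b\le1$ and $c_\phi\ge1/2$, gives

$$E_Q|g|\le2\phi(h)\,e^{2\bar\kappa}(1+2\bar\kappa).$$

**Step 3. Hellinger distance.** Since $u_{1j}\ge0$, we have $p_1\ge e^{-\bar\kappa\bar u}\ge1/2$. Therefore

$$(\sqrt{p_0}-\sqrt{p_1})^2\le\min\{|p_0-p_1|,\;2(p_0-p_1)^2\}\le2|g|+8r^2 ,$$

where the last inequality follows by treating the cases $|g|\ge|r|$ and $|g|<|r|$ separately. Taking expectations under $Q$ and applying Steps 1 and 2 completes the proof. ∎
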